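# Lower Bounds for Wasserstein Generalization Terms in Transductive Node Classification: A View from Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport bounds for node classification control the generalization gap by an expected 1-Wasserstein distance between training and test embeddings. We study how small this term can be. Let $s_j$ be the mean distance from a node to its $2^j$-th nearest node, divided by $2^{j/2}$. For every Euclidean embedding, in any dimension, we prove that the expected distance is at least a universal constant times $\|s\|_2$. This extends the Ajtai–Komlós–Tusnády lower bound from uniform planar samples to arbitrary point clouds. For an arbitrary ground metric, we prove the same with $\|s\|_q$ for every $q>2$, with a constant depending only on $q$. A Simple Graph Convolution example rules out every $q<2$. Finally, for encoders that do not depend on the split, we replace the class-wise transport term, which requires test labels, by a label-free one. With $K$ classes and $N$ nodes, removing labels can shrink the term by a factor of order $\sqrt K$. For Euclidean embeddings at a constant label rate, it never shrinks it by more than $O(\sqrt{K\log N})$.

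## 1 Introduction

Message passing makes the node embeddings of a graph neural network (GNN) dependent. Transductive analysis avoids this difficulty by fixing the graph and randomizing only the train–test split. In this setting, *Generalization Bounds for GNNs in Transductive Node Classification: A View from Optimal Transport*, cited below as [S], bounds the generalization gap by Wasserstein distances between training and test embeddings. Its class-wise bound averages these distances over fresh splits and reads the average as a measure of feature concentration.

How far such a bound can be pushed depends on how small this average can be. Chaining bounds it from above by a sum of contributions from all scales. The classical general-purpose lower bounds use one scale at a time (Dudley, 1969; Weed & Bach, 2019). Ajtai, Komlós and Tusnády (1984), henceforth AKT, showed that for uniform points in the square the scales add in squares. Learned embeddings, however, are high-dimensional and far from uniform. In such a cloud, transport at one scale might be carried at no extra cost by transport at the others.

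We show that this never happens, and we find the critical exponent with which scales accumulate. For every Euclidean embedding,

$$\|s\|_2\;\lesssim\;\mathbb E\,\mathcal W_1(\text{train},\text{test})\;\lesssim\;\|s\|_1 ,$$

where $s$ is the nearest-neighbor profile. The lower bound has a universal constant. The upper bound assumes a constant label rate. For any other ground metric, the lower bound holds with $\|s\|_q$ for every $q>2$. Two examples with comparable profiles attain the two ends of the display.

We then examine labels. No labeling brings the class-wise term below the same floor, restricted to neighborhoods of at most half the smallest class. For split-independent encoders, we also show that a valid transport term needs no labels at all. Our lower bounds concern the transport terms, not the test error of a trained network.

## 2 Related work

**Representation-based generalization bounds.** Von Luxburg & Bousquet (2004) related Lipschitz classification to optimal matching. Kontorovich & Weiss (2014) gave multiclass Lipschitz margin bounds that are logarithmic in $K$. Chuang et al. (2021) introduced class-wise Wasserstein margin bounds, which [S] carries to the transductive setting. A later version of [S] (Park et al., 2026) keeps the class-wise term and estimates it from training labels.

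**Lower bounds for random matching.** The order of the matching cost is known in special geometries, including the line (Bobkov & Ledoux, 2019) and the uniform square (AKT). Kloeckner (2020) showed that a critical Cantor set incurs a full logarithm. For general measures, the closest result we know is Boedihardjo (2025), which determines the expected distance from quantization errors up to a polylogarithmic factor. We know of no earlier lower bound that accumulates across scales on every point cloud.

**Borrowed techniques.** Our Euclidean proof uses the AKT idea of adding random bumps while the gradient stays small. The clustering in Lemma A.2 is a standard facility-location step (Mettu & Plaxton, 2003). The random radii in Appendix A.4 follow Bartal (1996) and the extension method of Lee & Naor (2005). We also use the Bernoulli theorem of Bednorz & Latała (2014). The new ingredients are a multiscale system of test vectors that exists on every cloud, and a recursive flattening procedure that replaces Euclidean gradients.

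## 3 Preliminaries

**Transductive splits and margins.** There are $N=m+u$ nodes, with labels $y_i\in[K]$ and embeddings $z_i=\phi(\mathbf x_i;\mathbf X,\mathbf A)$. A uniformly random set of $m\ge1$ nodes is used for training and the other $u\ge1$ for testing. Class $c$ has $N_c=m_c+u_c\ge1$ nodes. We write $d(i,j)=\|z_i-z_j\|$ unless another metric is specified. Distinct nodes may be at distance zero.

A classifier $f$ has margin $\rho_f(z,c)=f_c(z)-\max_{c'\ne c}f_{c'}(z)$. Let $R_u$ be the fraction of test nodes with margin at most $0$, and $R_{m,\gamma}$ the fraction of training nodes with margin at most $\gamma$. As in [S], $M_c$ is the Lipschitz constant of $\rho_f(\cdot,c)$ on the test nodes together with the training nodes of class $c$.

**Transport terms.** Let $\mu$ with a subscript denote the uniform distribution on the corresponding embeddings. With the embedding held fixed, define

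$$\mathsf W=\mathbb E\,\mathcal W_1(\mu_{\rm train},\mu_{\rm test}),\qquad \mathsf W_c=\mathbb E\Big[\frac{m_c}{m}\mathcal W_1(\mu_{{\rm train},c},\mu_{{\rm test},c})\Big],\qquad \mathsf W_{\rm cls}=\sum_c\mathsf W_c .$$

The bracket is zero when $m_cu_c=0$. Theorem 4.2 of [S] bounds $R_u-R_{m,\gamma}$ by

$$\sum_c\frac{M_c}{\gamma}\mathsf W_c+\mathsf I+\varepsilon_\delta,\qquad \mathsf I=\mathbb E\sum_c\Big|\frac{u_c}{u}-\frac{m_c}{m}\Big|, \tag{1}$$

where $\varepsilon_\delta\asymp\sqrt{\ln(1/\delta)/m}$ for $m\le u$.

Throughout, $C$ and the constants in $\asymp$ are universal, and subscripts indicate dependence on a parameter.

## 4 Wasserstein lower bounds in transductive learning

We first bound $\mathsf W$ from below, and then pass to the class-wise terms. These results apply to trained encoders too, because (1) redraws the split with the embedding fixed.

**Setup.** For real $k>0$, let $r_k(i)$ be the least radius of a closed ball about $z_i$ that contains at least $\min\{k,\lfloor N/2\rfloor+1\}$ nodes, counting $i$. The *nearest-neighbor profile* is

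$$s_j=2^{-j/2}\,\bar r_{2^j}\quad(j\in\mathbb Z),\qquad \bar r_k=\frac1N\sum_i r_k(i).$$

It vanishes for $j\le0$ and decays geometrically beyond $\log_2N$. Hence

$$\|s\|_1\le C(\log N)^{1-1/q}\|s\|_q\qquad(q\ge1). \tag{2}$$

### 4.1 Theoretical analysis

> **Theorem 4.1** (Euclidean lower bound). *For every embedding in a Euclidean space of any dimension, and all $m,u\ge1$,*
> $$\|s\|_2\le C\,\mathsf W .$$

The proof is in Appendices A.2 and A.3. The theorem identifies two obstructions to a small transport term: 1) one scale at which neighbors are far apart, or 2) many scales at which they are moderately far apart. For instance, $\bar r_k\ge\sqrt{k/N}$ for $2\le k\le N$ forces $\mathsf W\ge\sqrt{\log N/N}/C$. No density, homogeneity or dimension assumption is needed.

One might try to escape the theorem by transporting in another metric, such as an $\ell_\infty$ or graph distance. The Euclidean proof then fails, because slopes created at different scales can add linearly. The critical exponent nevertheless stays the same.

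> **Theorem 4.2** (Lower bound for every ground metric). *For every $q>2$ there is $C_q$ such that, for every pseudometric on the nodes and all $m,u\ge1$,*
> $$\|s\|_q\le C_q\,\mathsf W,$$
> *where both sides are computed in that pseudometric.*

The proof is in Appendix A.4. Both theorems also apply to two i.i.d. samples, conditionally on their union. They therefore bound the inductive term of Chuang et al. (2021) from below as well.

> **Corollary 4.3** (Class-wise lower bound). *Let the embedding be Euclidean and $m\le u$. Let $s^{(c)}$ be the profile of class $c$ alone, and let $N_{\min}=\min_cN_c$. For every labeling,*
> $$\frac{N_c}{N}\|s^{(c)}\|_2\le C\,\mathsf W_c,\qquad \Big(\sum_{2^j\le N_{\min}/2}s_j^2\Big)^{1/2}\le C\,\mathsf W_{\rm cls}.$$

For comparison, a chaining argument gives an upper bound in terms of the same profile.

> **Proposition 4.4** (Upper bound). *Let $m\le u$ and $\kappa=N/\sqrt{mu}$. For every pseudometric and labeling,*
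> $$\mathsf W\le12\kappa\|s\|_1,\qquad \mathsf W_{\rm cls}\le12\kappa\sqrt K\,\|s\|_1 .$$

Both are proved in Appendix A.5. For the 30% training split of [S], $\kappa<2.2$. By (2), at a constant label rate the profile determines $\mathsf W$ within $O(\sqrt{\log N})$ in Euclidean space, and within $O_\epsilon((\log N)^{1/2+\epsilon})$ in every metric space.

## 5 Examples

### 5.1 Constructions

Both examples lie in $\mathbb R^4$ and use $m=u$.

**Simple Graph Convolution (SGC) on a torus.** Take the $n\times n$ torus grid, with $n\ge4$ even and $N=n^2$. Give node $(a,b)$ the feature $(e^{2\pi ia/n},e^{2\pi ib/n})$. The normalized adjacency matrix with self-loops satisfies $\hat{\mathbf A}\mathbf X=\rho_\perp\mathbf X$, where $\rho_\perp=(3+2\cos(2\pi/n))/5$ is its nontrivial spectral radius. The depth-$\ell$ SGC embedding is therefore $\rho_\perp^\ell\mathbf X$.

**Nested clusters.** Take the $16^L$ sites $\sum_{l=1}^L3\cdot4^{-l}\omega_l$, where $\omega_l\in\{0,1\}^4$ and $L\ge1$. Place one node of each class at every site, so that $N=K16^L$.

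### 5.2 Results

> **Proposition 5.1** (Sharpness). *On the torus, for every depth $\ell$ and every $q\ge1$,*
> $$\|s\|_q\asymp\rho_\perp^\ell\frac{(\log N)^{1/q}}{\sqrt N},\qquad \mathsf W\asymp\|s\|_2 .$$
> *For the nested clusters,*
> $$\mathsf W\asymp\|s\|_1\asymp\frac{L}{\sqrt N},\qquad \mathsf W_{\rm cls}\asymp\sqrt K\,\|s\|_1 .$$

The proof is in Appendix A.6. The torus shows that neither lower bound extends to any $q<2$. It also attains the depth rate $\rho_\perp^\ell$ of Theorem 6.1 in [S]. The clusters attain both bounds of Proposition 4.4.

For $K=1$ and $\ell=0$, both examples have $r_k(i)\asymp\sqrt{k/N}$ for all $i$ and $2\le k\le N$. Their transport terms still differ by a factor of order $\sqrt{\log N}$. Thus no estimate based only on the orders of magnitude of the neighbor distances can narrow our Euclidean window.

## 6 Analyzing the role of labels

Evaluating (1) requires test labels, which is why [S] reports an oracle and an approximate version. We now show that, for a fixed encoder, labels can be dropped from the transport term.

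### 6.1 Theoretical analysis

Let $\mathsf W^{(\Lambda)}$ denote $\mathsf W$ computed with the cost $\min\{1,\Lambda d\}$.

> **Theorem 6.1** (Label-free Wasserstein bound). *Let $K\ge2$ and $m\le u$, and suppose the encoder does not depend on the split. With probability at least $1-\delta$, for all $f$ and $\gamma>0$,*
> $$R_u\le R_{m,\gamma}+C\,\mathsf W^{(M/\gamma)}+C\sqrt{\frac{\ln(e/\delta)}{m}},\qquad M=\max_cM_c .$$
> *Moreover, $\mathsf W^{(\Lambda)}\le\min\{\Lambda\mathsf W,\ \Lambda\mathsf W_{\rm cls}+\mathsf I\}$ for every $\Lambda\ge0$.*

The proof is in Appendix A.7. The theorem covers SGC and encoders trained without reference to the split. It needs no test labels and has no explicit dependence on $K$. When the $M_c$ are comparable and $\delta\le1/2$, its excess terms are at most a constant times (1).

Theorem 4.1, Proposition 4.4, (2) and Proposition 5.1 together show how much the removal of labels can gain.

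> **Corollary 6.2** (Gain from removing labels). *For Euclidean embeddings and $m\le u$,*
> $$\mathsf W_{\rm cls}\le C\kappa\sqrt{K\log N}\;\mathsf W .$$
> *For every $K$ there are examples with $m=u$ and $\mathsf W_{\rm cls}\asymp\sqrt K\,\mathsf W$.*

### 6.2 Connections to the prior global bound

Theorem 4.1 of [S] also uses a label-free distance. Its coefficient $M(f,\phi)$, however, compares each training margin with the margin of *every* label at a test node. Some label has nonpositive margin, so $M(f,\phi)\,d(i,j)\ge\rho_f(z_i,y_i)$ for every training node $i$ and test node $j$, whenever the coefficient is finite. Integrating against an optimal coupling gives $M(f,\phi)\mathcal W_1/\gamma\ge1-R_{m,\gamma}$. That bound is thus always at least $1$. Theorem 6.1 avoids this by pairing the global distance with the class-wise slopes.

## 7 Conclusion

The expected transport term pays for every scale of an embedding. The scales add at least in $\ell_2$ in Euclidean space, and at least in every $\ell_q$ with $q>2$ in any metric space. The exponent $2$ cannot be lowered. We leave open the endpoint $q=2$ for general metrics, and whether the factor $\sqrt{\log N}$ in Corollary 6.2 can be removed. Our constants are not optimized for numerical use.

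## A Proofs

### A.1 Basic tools

For $v\in\mathbb R^N$, let $\bar v$ be its mean and put

$$\|v\|_*=\sup\{\langle v,h-\bar h\mathbf 1\rangle: h\text{ is 1-Lipschitz}\}.$$

This seminorm vanishes on constants. By Kantorovich duality, $\mathsf W=\mathbb E\|\xi\|_*$, where

$$\xi=\frac{\mathbf 1_{\rm train}}m-\frac{\mathbf 1_{\rm test}}u=\frac N{mu}\Big(\mathbf 1_{\rm train}-\frac mN\mathbf 1\Big).$$

Below, $\eta$ and $\epsilon$ are families of independent uniform signs.

> **Lemma A.1.** *For any seminorm, let $\Psi(t)=\mathbb E\|\mathbf 1_{S_t}-\frac tN\mathbf 1\|$, where $S_t$ is a uniform $t$-subset. Then $\Psi(t)$ lies between $\frac tm\Psi(m)$ and $\frac{N-t}u\Psi(m)$. In particular,*
> $$\mathbb E\|\eta\|_*\le N\mathsf W. \tag{3}$$

*Proof.* For $1\le t\le t'$, draw $S_t$ inside $S_{t'}$. Then $\mathbb E[\mathbf 1_{S_t}/t\mid S_{t'}]=\mathbf 1_{S_{t'}}/t'$, so $\Psi(t)/t$ is nonincreasing by Jensen's inequality. Since $\Psi(t)=\Psi(N-t)$, the ratio $\Psi(t)/(N-t)$ is nondecreasing. This proves the first claim. With $t\sim{\rm Bin}(N,1/2)$, we get $\mathbb E\|\eta\|_*=2\mathbb E\Psi(t)\le(N/m+N/u)\Psi(m)=N\mathsf W$. ∎

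For a nonnegative matrix $P$, put ${\rm cost}(P)=\sum_{x,y}P(x,y)d(x,y)$. For doubly stochastic matrices, the triangle inequality gives ${\rm cost}(PP')\le{\rm cost}(P)+{\rm cost}(P')$.

> **Lemma A.2.** *For each integer $k\ge1$, the nodes have a partition into cells of size at least $\min\{k,N\}$ whose averaging projection $E_k$ satisfies ${\rm cost}(E_k)\le4N\bar r_k$. If $k>N/2$, there is one cell.*

*Proof.* Scan the nodes by increasing $r_k$. Make $x$ a center unless an earlier center is within distance $2r_k(x)$. Assign each node to a nearest center.

Distinct centers satisfy $d(a,a')>2\max\{r_k(a),r_k(a')\}$, so the cell of $a$ contains its ball of radius $r_k(a)$. This proves the claims about sizes. Nodes in one cell satisfy $d(x,y)\le2r_k(x)+2r_k(y)$, which bounds the cost. ∎

> **Lemma A.3.** *If $UU^\top\preceq I$ and every row of $U$ has $\ell_1$-norm at most $5$, then $\mathbb E\|U\epsilon\|_*\le CN\mathsf W$.*

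*Proof.* Bednorz & Latała (2014, Theorem 1.1) prove that every bounded $T\subset\mathbb R^N$ lies in a sum $T_1+T_2$ such that $\sup_{T_1}\|t\|_1$ and $\mathbb E\sup_{T_2}\langle t,g\rangle$ are both at most $C\,\mathbb E\sup_T\langle t,\eta\rangle$. Here $g$ is standard Gaussian.

Apply this to the centered 1-Lipschitz functions. On $T_1$, use $\|U\epsilon\|_\infty\le5$. On $T_2$, Jensen's inequality replaces $\epsilon$ by a standard Gaussian vector at the cost of a factor $\sqrt{\pi/2}$. Since $UU^\top\preceq I$, the resulting Gaussian can be replaced by $g$. Conclude with (3). ∎

### A.2 A multiscale system on every point cloud

For a closed ball $B$ with center $a_B$ and radius $R_B>0$, let $tB$ be the concentric ball of radius $tR_B$. A *bump* for $B$ is any function satisfying $R_B\mathbf 1_{2B}\le h\le R_B\mathbf 1_{5B}$.

> **Lemma A.4.** *Let $q\ge2$, let $A\ge128$ be a power of two, and put $\theta=11/(A-10)<1/10$. For every pseudometric there are finitely many balls centered at nodes, grouped into levels $\mathcal B_j$, together with zero-sum vectors $\psi_B$ and numbers $b_j\ge0$, such that $\|s\|_q\le C_A\|b\|_q$ and:*
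>
> 1. *If $B\in\mathcal B_j$ and $B'\in\mathcal B_{j'}$ are distinct, $j'\le j$, and $10B$ meets $10B'$, then $j'<j$ and $R_{B'}\le\theta R_B$.*
> 2. *Every subfamily satisfies $\mathbb E\|\sum_B\epsilon_B\psi_B\|_*\le CN\mathsf W$.*
> 3. *For every choice of bumps, $\sum_{B\in\mathcal B_j}\langle\psi_B,h_B\rangle\ge Nb_j$.*
> 4. *There is a nonnegative matrix $\omega_j$ of cost at most $6N\|s\|_\infty$ such that, for all $h$,*
> $$\sum_{B\in\mathcal B_j}|\langle\psi_B,h\rangle|\le\sum_{x,y}\omega_j(x,y)|h(x)-h(y)|.$$

We call levels with larger $j$ *coarser*.

*Proof.* **Levels.** Call $x$ *$j$-good* if $r_{2^j}(x)>A\,r_{2^j/(4A^2)}(x)$. This requires $j\ge1$ and $2^j/(4A^2)\le N/2$. Put

$$g_j=\frac{2^{-j/2}}N\sum_{x\ j\text{-good}}r_{2^j}(x).$$

Then $s_j\le g_j+\frac12s_{j-\log_2(4A^2)}$, so $\|g\|_q\ge\frac12\|s\|_q$. Let $T\ge\log_2(4A^2)\ge16$ be an integer to be fixed below. Some residue class $\mathcal J$ of the positive integers modulo $T$ satisfies

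$$\|g|_{\mathcal J}\|_q\ge\frac{\|s\|_q}{2\sqrt T}. \tag{4}$$

**Balls.** For $j\in\mathcal J$, scan the $j$-good nodes by decreasing $r_{2^j}$. Keep $x$ unless $d(x,a)<r_{2^j}(a)$ for a node $a$ already kept. Each kept node $a$ is the center of a ball $B\in\mathcal B_j$ of radius $r_{2^j}(a)/A$.

By goodness, $B$ contains at least $2^j/(4A^2)$ nodes. The open ball of radius $AR_B$ contains at most $\min\{2^j,N/2\}$ nodes. Every good $x$ lies in such an open ball with $AR_B\ge r_{2^j}(x)$. Hence

$$\sum_{B\in\mathcal B_j}R_B\ge2^{-j/2}Ng_j/A. \tag{5}$$

Centers of the same level are at least $A\max\{R_B,R_{B'}\}$ apart, so their tenfold balls are disjoint. If $j'<j$ and the tenfold balls meet, then

$$AR_{B'}=r_{2^{j'}}(a_{B'})\le d(a_B,a_{B'})+r_{2^j/(4A^2)}(a_B)\le10R_{B'}+11R_B .$$

This proves property 1.

**Vectors.** Put $P_j=E_{2^{j+1}}$. Let $G_j=P_{j_1}\cdots P_{j_t}$, where $j_1<\dots<j_t$ are the elements of $\mathcal J$ below $j$. Define

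$$\psi_B=2^{-j/2}G_j(I-P_j)\mathbf 1_B\qquad(B\in\mathcal B_j).$$

These vectors have zero sum. The balls of level $j$ are disjoint and contain at most $2^j$ nodes each, so

$$\sum_{B\in\mathcal B_j}\psi_B\psi_B^\top\preceq G_j(I-P_j)G_j^\top=G_jG_j^\top-G_{j+T}G_{j+T}^\top .$$

The sum over $j$ telescopes to at most $I$. Also $\sum_B|\psi_B(x)|\le2\sum_{j\ge1}2^{-j/2}<5$. Lemma A.3 gives property 2.

**Pairing with bumps.** Let $e_j=2^{-j/2}{\rm cost}(G_j)/N$. Lemma A.2 gives $e_j\le4\sum_{t\ge1}2^{(1-tT)/2}s_{j+1-tT}$, so

$$\|e\|_p\le6\cdot2^{-T/2}\|s\|_p\qquad(1\le p\le\infty). \tag{6}$$

Any bump satisfies, for all nodes $x,y$,

$$R_B\mathbf 1_B(x)-d(x,y)\le h_B(y)\le R_B\mathbf 1_{6B}(x)+d(x,y).$$

With $D(x)=\sum_yG_j(y,x)d(x,y)$, it follows that

$$R_B\mathbf 1_B-D\le G_j^\top h_B\le R_B\mathbf 1_{6B}+D .$$

Every cell of $P_j$ has at least twice as many nodes as $6B$, so $P_j\mathbf 1_{6B}\le\frac12$. Writing $|B|$ for the number of nodes in $B$, we obtain

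$$\langle\psi_B,h_B\rangle\ge2^{-j/2}\Big(\tfrac12|B|R_B-\langle\mathbf 1_B+P_j\mathbf 1_B,D\rangle\Big).$$

By (5), the sum over $\mathcal B_j$ is at least $N\big(g_j/(8A^3)-2e_j\big)$. Put $b_j=\big(g_j/(8A^3)-2e_j\big)_+$, and discard the balls of levels with $b_j=0$. This gives property 3. By (4) and (6),

$$\|b\|_q\ge\Big(\frac1{16A^3\sqrt T}-12\cdot2^{-T/2}\Big)\|s\|_q .$$

Choose $T$, depending only on $A$, so that the coefficient is positive.

Finally,

$$\sum_{B\in\mathcal B_j}|\langle\psi_B,h\rangle|\le2^{-j/2}\|(I-P_j)G_j^\top h\|_1\le2^{-j/2}\big(\|(I-P_j)h\|_1+2\|(G_j^\top-I)h\|_1\big).$$

So property 4 holds with $\omega_j=2^{-j/2}(P_j+2G_j^\top)$, whose cost is at most $N(4\sqrt2\,s_{j+1}+2e_j)\le6N\|s\|_\infty$. ∎

### A.3 Proof of the Euclidean lower bound

Assume $s\ne0$, and apply Lemma A.4 with $q=2$ and $A=128$. Regard the balls as subsets of the ambient space, where the proof of property 1 is unchanged.

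Fix a smooth $\beta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$, vanishes on $[5,\infty)$, and has $|\beta'|,|\beta''|\le1$. Put

$$h_B(z)=R_B\,\beta(\|z-a_B\|/R_B).$$

Then $\|\nabla h_B\|\le1$. The Hessian has eigenvalues $\beta''/R_B$ and $\beta'/\|z-a_B\|$, so $\nabla h_B$ is $(1/R_B)$-Lipschitz in every dimension.

Let $\alpha_j=b_j/\|b\|_2$. We build

$$H=\sum_j\alpha_j\sum_{B\in\mathcal B_j}w_B\epsilon_Bh_B$$

from coarse to fine, where $w_B\in[0,1]$ depends only on the signs of coarser levels. Let $H_{>j}$ be the part built before level $j$. Call $B\in\mathcal B_j$ *active* if $\|\nabla H_{>j}(a_B)\|\le2$.

The variables $w_{B'}\epsilon_{B'}$ are orthogonal, and at most one ball per level contributes at $a_B$. Thus $\mathbb E\|\nabla H_{>j}(a_B)\|^2\le\sum_l\alpha_l^2=1$, and $B$ is active with probability $p_B\ge3/4$. Set $w_B=\frac3{4p_B}\mathbf 1\{B\text{ active}\}$, so that $\mathbb Ew_B=3/4$.

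We claim that $H$ is always 4-Lipschitz. Fix $B\in\mathcal B_j$. Every coarser $B'$ with $5B'\cap5B\ne\emptyset$ has $a_B\in10B'$. By property 1, the $k$-th smallest such ball has radius at least $10^kR_B$. Hence, for $z\in5B$,

$$\|\nabla H_{>j}(z)-\nabla H_{>j}(a_B)\|\le5\sum_{k\ge1}10^{-k}<1 .$$

Given $z$, take the finest active $B$ with $z\in5B$. This yields $\|\nabla H(z)\|\le2+1+1$. If there is no such ball, the gradient is zero. The claim follows.

Since $w_{B'}$ does not depend on $\epsilon_{B'}$, we have $\mathbb E[\epsilon_Bw_{B'}\epsilon_{B'}]=0$ for $B\ne B'$. Properties 2 and 3 now give

$$4CN\mathsf W\ge\mathbb E\Big\langle\sum_B\epsilon_B\psi_B,H\Big\rangle=\frac34\sum_j\alpha_j\sum_{B\in\mathcal B_j}\langle\psi_B,h_B\rangle\ge\frac34N\|b\|_2 .$$

Since $\|s\|_2\le C\|b\|_2$, Theorem 4.1 follows. ∎

### A.4 Proof of the lower bound for every ground metric

The difficulty is that a node may have too many neighbors for a union bound over pairs. We modify the bumps so that all increments are controlled by a few increments between nodes and ball centers.

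Assume $s\ne0$ and $q<\infty$. Choose $p\in(2,q)$ and an integer $t$ with $1/t<1/2-1/p$. Apply Lemma A.4 with $A$ large enough that $7t\theta\le1$.

If $b^*$ is the decreasing rearrangement of $b$, then $\|b\|_q\le C_q\max_nn^{1/p}b_n^*$. So, for some $n\ge1$, there are $n$ levels with

$$b_j\ge n^{-1/p}\|s\|_q/C_q. \tag{7}$$

Keep only these levels, and **renumber them $1,\dots,n$ from coarse to fine**. Put $\lambda=1+\ln n$.

**Step 1: a flattening operator.** Let $\chi=1$ on $[0,6]$, let $\chi=0$ on $[7,\infty)$, and let $\chi(v)=(e^{\lambda(7-v)}-1)/(e^\lambda-1)$ in between. Put $\chi_B(x)=\chi(d(x,a_B)/R_B)$. Since $\chi$ is monotone and $|\chi'|\le\lambda(\chi+1/n)$,

$$|\chi_B(x)-\chi_B(y)|\le\lambda\frac{d(x,y)}{R_B}\Big(\max\{\chi_B(x),\chi_B(y)\}+\frac1n\Big). \tag{8}$$

Draw independent uniform variables $U_B\in(0,1)$. Say that $B$ *captures* $x$ if $U_B<\chi_B(x)$. Let $\Pi_l(x)$ be the center of the coarsest ball among levels $l+1,\dots,n$ that captures $x$, or $x$ itself if there is none. Define

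$$Q_lh(x)=\mathbb E_U\,h(\Pi_l(x)),\qquad D_h(x)=\max_{B:\,x\in10B}\frac{|h(x)-h(a_B)|}{R_B},$$

where an empty maximum is zero. All functions below agree on nodes at distance zero.

Fix $x,y$ with $d=d(x,y)>0$, and let $D=\max\{D_h(x),D_h(y)\}$. Call a ball *large* if $R_B\ge d$. We claim that

$$|Q_lh(x)-Q_lh(y)|\le6\lambda Dd+\pi_l\,|h(x)-h(y)|, \tag{9}$$

where $\pi_l$ is the probability that no large ball of levels $l+1,\dots,n$ captures $x$ or $y$.

A large ball that can capture either node has both in $8B$. By property 1, there are at most $n$ such balls, and their radii decrease with the level. Let $v_B$ be the probability that $B$ is the first of them to capture either node, so that $\sum_Bv_B\le1$. There are three cases.

- If this first ball captures both nodes, then $\Pi_l(x)=\Pi_l(y)$.
- By (8), the probability that $B$ is first and captures exactly one node is at most $\lambda(d/R_B)(v_B+1/n)$. The other node then stays fixed or goes to the center of a smaller ball. Comparing both images with that node gives $|h(\Pi_lx)-h(\Pi_ly)|\le2DR_B$. These events contribute at most $4\lambda Dd$ in total.
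- If no large ball captures either node, then $|h(\Pi_lx)-h(\Pi_ly)|\le|h(x)-h(y)|+2Dd$.

This proves (9). Since $D_h\le10\,{\rm Lip}(h)$, it also gives ${\rm Lip}(Q_lh)\le61\lambda\,{\rm Lip}(h)$.

**Step 2: recursive flattening.** Let $\Delta=\lceil n^{1/t}\rceil$. Form a tree of height $t$ whose root is $\{1,\dots,n\}$ and whose leaves are singletons, with each internal vertex split into at most $\Delta$ consecutive intervals. Put $h_B^0=\min\{R_B,(4R_B-d(\cdot,a_B))_+\}$. At leaves and at internal vertices $I$, respectively, define

$$H_{\{l\}}=\sum_{B\text{ of level }l}\epsilon_Bh_B^0,\qquad \Sigma_I=\sum_{I'\text{ child of }I}H_{I'},\qquad H_I=Q_{\max I}\Sigma_I .$$

By linearity, the root function is $H=\sum_B\epsilon_Bh_B$. Each $h_B$ is deterministic and arises from $h_B^0$ by $t$ operators that use only balls finer than $B$.

By property 1, such an operator moves $x$ by at most $7\theta R_B$ whenever $x$ or its image lies in $5B$. After $i\le t$ operators, the function therefore equals $R_B$ on $(3-7i\theta)B$ and vanishes outside $(4+7i\theta)B$. Thus $h_B$ and all its intermediate versions are bumps. They are $L_0$-Lipschitz, where $L_0=(61\lambda)^t$. At most $n$ bumps are nonzero at any node, so $H$ is $2nL_0$-Lipschitz.

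**Step 3: a better slope on most nodes.** Let $\sigma\ge1$ and $D^*=10L_0\sigma\sqrt{2n}$. Call $x$ *regular* if $D_{\Sigma_I}(x)\le D^*$ for every internal vertex $I$.

For $x\in10B$, the difference $\Sigma_I(x)-\Sigma_I(a_B)$ is a Rademacher sum with at most $2n$ nonzero coefficients, each of size at most $10L_0R_B$. There are at most $tn^2$ relevant pairs $(I,B)$. Hoeffding's inequality gives

$$\Pr(x\text{ is not regular})\le2tn^2e^{-\sigma^2/2}. \tag{10}$$

Take regular nodes $x,y$ at distance $d>0$. Let $l^*$ be the finest level that has a large ball with $y\in6B$, or $l^*=0$ if there is none. We bound $|H_I(x)-H_I(y)|$ according to the position of $I$.

- Suppose $\min I>l^*$. No large ball of $I$ has $x$ or $y$ in $5B$. The remaining bumps at either node have geometrically decreasing radii below $d$. The difference is at most $4d$.
- Suppose $\max I<l^*$. Then $\pi_{\max I}=0$, so (9) gives $6\lambda D^*d$ for internal $I$. For any leaf, the difference is at most $2d$.
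- Suppose $l^*\in I$ and $I$ is internal. Then (9) gives $6\lambda D^*d$ plus the sum of the differences of the children. Only one child contains $l^*$.

Following that child down the tree shows that $H$ is $L_1$-Lipschitz on the regular nodes, where

$$L_1=6t(\Delta+1)\lambda D^*+2\le C_q\,\sigma\lambda^{t+1}n^{1/2+1/t}.$$

**Step 4: testing.** Extend $H$ from the regular nodes to an $L_1$-Lipschitz function $\widetilde H$ by McShane's theorem. Take $\widetilde H=0$ if no node is regular. Let $\nu=\sum_B\epsilon_B\psi_B$. Property 3 with (7), and property 2, give

$$\mathbb E\langle\nu,H\rangle\ge Nn^{1-1/p}\|s\|_q/C_q,\qquad \mathbb E\langle\nu,\widetilde H\rangle\le CL_1N\mathsf W .$$

The function $H-\widetilde H$ is $(2nL_0+L_1)$-Lipschitz and vanishes on regular nodes. By property 4 and (10),

$$\mathbb E|\langle\nu,H-\widetilde H\rangle|\le n\cdot6N\|s\|_\infty\,(2nL_0+L_1)\cdot4tn^2e^{-\sigma^2/2}.$$

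Take $\sigma=C'_q\sqrt\lambda$ with $C'_q$ sufficiently large. For every $n$, this error is then at most half the lower bound on $\mathbb E\langle\nu,H\rangle$. We conclude that

$$\|s\|_q\le C_q\,\lambda^{t+3/2}\,n^{1/t+1/p-1/2}\,\mathsf W .$$

The exponent of $n$ is negative, so the coefficient is bounded in terms of $q$ alone. This proves Theorem 4.2. ∎

### A.5 Proofs of the class-wise and upper bounds

*Proof of Corollary 4.3.* A singleton class has zero profile. For $N_c\ge2$, a given node of the class is in training and a second given node is in test with probability $\frac mN\frac u{N-1}$. Hence

$$\mathbb E\Big[\frac{m_c}m\mathbf 1\{u_c\ge1\}\Big]\ge\frac{N_c}{2N}. \tag{11}$$

Given $m_c$, the split of class $c$ is uniform. Theorem 4.1 and (11) give the first inequality.

For $2^j\le N_{\min}/2$, restricting to a class can only increase $r_{2^j}(i)$. Thus $s_j\le\sum_c\frac{N_c}Ns_j^{(c)}$, and Minkowski's inequality gives the second. ∎

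*Proof of Proposition 4.4.* Let

$$\xi^c=\frac{m_c}m\Big(\frac{\mathbf 1_{{\rm train},c}}{m_c}-\frac{\mathbf 1_{{\rm test},c}}{u_c}\Big),$$

or zero if $m_cu_c=0$. Then $\mathsf W_c=\mathbb E\|\xi^c\|_*$. The vector $\xi^c$ is exchangeable on class $c$ and has zero sum. When nonzero, its squared norm is $N_cm_c/(m^2u_c)$.

The identity $\frac x{y+1}\binom mx\binom uy=\frac m{u+1}\binom{m-1}{x-1}\binom{u+1}{y+1}$ and Vandermonde's formula give $\mathbb E\frac{m_c}{u_c+1}\le\frac m{u+1}$. So for $N_c\ge2$ and any vector $g$, with restriction $g_c$ to class $c$,

$$\mathbb E\langle g,\xi^c\rangle^2\le\frac{\mathbb E\|\xi^c\|_2^2}{N_c-1}\|g_c\|_2^2\le\frac4{mu}\|g_c\|_2^2 .$$

By Cauchy–Schwarz, $\sum_c\mathbb E|\langle g,\xi^c\rangle|\le2\sqrt{K/(mu)}\,\|g\|_2$.

Put $V_0=I$ and $V_j=E_{2^j}V_{j-1}$. Let $J\ge1$ be least with $2^J>N/2$. Then $V_J\xi^c=0$, so

$$\xi^c=\sum_{j=1}^J(I-E_{2^j})V_{j-1}\xi^c .$$

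Every row of $V_{j-1}$ has Euclidean norm at most $2^{-(j-1)/2}$. Also $\|(I-E_k)v\|_*\le\sum_{x,y}|v_x|E_k(x,y)d(x,y)$. Lemma A.2 now yields

$$\mathsf W_{\rm cls}\le\sum_j2\sqrt{\frac K{mu}}\;2^{-(j-1)/2}\cdot4N\bar r_{2^j}\le12\kappa\sqrt K\|s\|_1 .$$

The bound on $\mathsf W$ is the case of one class. ∎

### A.6 Proof of sharpness

**Torus.** Distances are comparable to $\rho_\perp^\ell/n$ times the grid distance. Hence $r_k(i)\asymp\rho_\perp^\ell\sqrt{k/N}$ for $2\le k\le N$, which gives the norms of $s$.

For every distribution $\mu$ on $[0,1]^2$, the empirical measure $\mu_m$ of $m\ge2$ independent draws satisfies $\mathbb E\mathcal W_1(\mu_m,\mu)\le C\sqrt{\log m/m}$ (Bobkov & Ledoux, 2021). The same bound holds for sampling nodes without replacement. Indeed, pad the distinct draws at random to a uniform $m$-set $S$. Then $\mathbb E[\mu_m\mid S]=\mu_S$, and Jensen's inequality applies.

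Our embedding is a $C\rho_\perp^\ell$-Lipschitz image of a grid in the square, and $\mu_{\rm train}-\mu_{\rm test}=2(\mu_{\rm train}-\mu_{\rm all})$. So $\mathsf W\le C\|s\|_2$. Theorem 4.1 gives the reverse inequality.

**Nested clusters.** Sites whose digits first differ at position $l$ are between $2\cdot4^{-l}$ and $8\cdot4^{-l}$ apart. Thus $r_k=0$ for $k\le K$, and $r_k\asymp\sqrt{k/N}$ for $K<k\le N$. So $\|s\|_1\asymp L/\sqrt N$.

Consider either all nodes or a single class, and let $N'$ be their number. Let $Z_l(i)$ be the set of these nodes that share the first $l$ digits of $i$. The function

$$h(i)=\sum_{l=1}^L4^{-l}\,{\rm sign}\sum_{x\in Z_l(i)}(\eta_x-\bar\eta)$$

is $\frac43$-Lipschitz. By Khintchine's inequality, each inner sum has expected absolute value at least $\frac12\sqrt{N'16^{-l}}$. There are $16^l$ sets at depth $l$, so $\mathbb E\|\eta\|_*\ge\frac38L\sqrt{N'}$.

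By (3) and (11), $\mathsf W\ge\frac38L/\sqrt N$ and $\mathsf W_{\rm cls}\ge\frac3{16}L\sqrt{K/N}$. Proposition 4.4 gives the matching upper bounds. ∎

### A.7 Proof of the label-free bound

**Reduction to Lipschitz functions.** Given $\Lambda$-Lipschitz functions $a_1,\dots,a_K:[N]\to[0,1]$, let $b$ be their pointwise second largest value. Put $v(i)=\max\{a_{y_i}(i),b(i)\}$. Let $\Gamma(\Lambda)$ be the supremum of $\langle\xi,v\rangle$ over all such families. We claim that

$$R_u-R_{m,\gamma}\le\Gamma(M/\gamma). \tag{12}$$

Take $a_c(i)=\max_x(1-Md(i,x)/\gamma)_+$, where $x$ ranges over the training nodes of class $c$ with margin above $\gamma$. An empty maximum is zero. On those training nodes, $v=1$.

At a test node $i$, the inequality $a_c(i)>0$ implies $\rho_f(z_i,c)>0$, by the definition of $M_c$. At most one class has positive margin. So $b(i)=0$, and $v(i)=0$ unless $i$ is classified correctly. This proves (12).

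**Removing the labels.** Compute $\|\cdot\|_*$ in the pseudometric $\min\{1,\Lambda d\}$, in which $a_c$ and $b$ are 1-Lipschitz. For independent uniform signs $\tau_1,\dots,\tau_K$, let

$$H_\tau=\sum_c\tau_c(a_c-b)_+ .$$

At most one summand is nonzero at each node. Hence $|H_\tau|\le1$, the function $H_\tau$ is 4-Lipschitz, and $v(i)=b(i)+\mathbb E_\tau[\tau_{y_i}H_\tau(i)]$. With $D_\tau={\rm diag}(\tau_{y_i})$, this gives

$$\Gamma(\Lambda)\le\|\xi\|_*+\mathbb E_\tau\big[4\|D_\tau\xi\|_*+|\langle D_\tau\xi,\mathbf 1\rangle|\big].$$

The last term has second moment $\|\xi\|_2^2\le2/m$.

For the middle term, let $\zeta$ have independent centered Bernoulli$(m/N)$ coordinates. Average Lemma A.1 over $t\sim{\rm Bin}(N,m/N)$. Both $t/m$ and $(N-t)/u$ have mean $1$, and their difference has expected absolute value at most $\sqrt{N/(mu)}\le\sqrt2$. So every seminorm satisfies

$$\tfrac14\Psi(m)\le\mathbb E\|\zeta-\bar\zeta\mathbf 1\|\le2\Psi(m).$$

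For fixed $\tau$, it follows that

$$\frac{mu}N\,\mathbb E\|D_\tau\xi\|_*\le4\,\mathbb E\|D_\tau(\zeta-\bar\zeta\mathbf 1)\|_*\le8\,\mathbb E\|D_\tau\zeta\|_*\le16\,\mathbb E\|\zeta\|_*\le32\,\frac{mu}N\,\mathsf W^{(\Lambda)} .$$

The second inequality uses $\bar\zeta\mathbf 1=\mathbb E[\zeta\mid\bar\zeta]$. The third subtracts an independent copy of $\zeta$, after which the coordinates are symmetric. Therefore

$$\mathbb E\,\Gamma(\Lambda)\le129\,\mathsf W^{(\Lambda)}+\sqrt{2/m}.$$

**Uniformity in the slope.** Swapping a training node and a test node changes $\Gamma(\Lambda)$ by at most $2/m$. Revealing the training nodes one at a time, Azuma's inequality gives

$$\Pr\big(\Gamma(\Lambda)\ge\mathbb E\Gamma(\Lambda)+x\big)\le e^{-mx^2/8}.$$

Both $\Gamma(\Lambda)$ and $\mathsf W^{(\Lambda)}$ are nondecreasing in $\Lambda$ and constant beyond some deterministic $\Lambda_{\max}$. The latter is continuous and vanishes at zero. For each integer $k\ge1$, let $\Lambda_k$ be the largest $\Lambda\le\Lambda_{\max}$ with $\mathsf W^{(\Lambda)}\le k/\sqrt m$. A union bound with failure probabilities $\delta2^{-k}$ gives, for all $k$ at once,

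$$\Gamma(\Lambda_k)\le Ck/\sqrt m+\sqrt{8\ln(1/\delta)/m}.$$

Take the least $k\ge1$ with $\mathsf W^{(M/\gamma)}\le k/\sqrt m$. Then $\Gamma(M/\gamma)\le\Gamma(\Lambda_k)$, and (12) gives the generalization bound.

**Comparison with the class-wise term.** Clearly $\mathsf W^{(\Lambda)}\le\Lambda\mathsf W$. For the other inequality, let $\nu_c=\mu_{{\rm test},c}$ if $u_c\ge1$, and $\nu_c=\mu_{{\rm train},c}$ otherwise. Moving $\mu_{\rm train}$ to $\sum_c\frac{m_c}m\nu_c$ has expected cost at most $\Lambda\mathsf W_{\rm cls}$. Moving that measure to $\mu_{\rm test}=\sum_c\frac{u_c}u\nu_c$ has expected cost at most $\mathsf I$, because the truncated cost is at most $1$. This proves Theorem 6.1. ∎
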